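# The Price of Exact Robustness Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable learning restricts training to models whose robustness can be decided exactly in polynomial time. The usual alternative is an incomplete verifier, which proves robustness when it can and otherwise gives no answer. We ask how much robust radius is lost by insisting on exact answers, when the model may have any architecture.

Against $L_\infty$-attackers, any model with a monotone incomplete verifier for boxes can be compiled into an exactly verifiable one at half the radius. Against $L_p$-attackers with $1\le p\le2$, any Lipschitz classifier on $d$ features can be compiled with a loss of $O(d^{(p-1)/p^2})$ in radius and an arbitrarily small constant loss in accuracy. If one-way functions exist, this exponent is optimal over all models and verifiers, and the lower bound extends to every finite $p>1$.

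Exactness thus costs a constant factor for $L_1$ and $L_\infty$, and essentially $d^{1/4}$ for $L_2$. In particular, some tasks have perfect certified accuracy at $L_2$-radius $d^{0.49}$, while every exactly verifiable model does asymptotically no better than guessing at radius $d^{0.26}$.

## 1 Introduction

Deciding whether a prediction survives all small perturbations is NP-hard for tree ensembles [1] and for neural networks [2]. One response is to accept incomplete verification, for example through interval bounds or Lipschitz constants. Calzavara, Cazzaro, Pibiri and Prezza [3] proposed another, called *verifiable learning*: train only models for which the exact problem is easy. Their large-spread ensembles were later extended to boosting [4] and relaxed to well-typed ensembles [5]. They left neural networks as future work.

These classes are defined by sufficient conditions, and relaxing the conditions has improved accuracy and robustness in experiments [5]. It is natural to ask where this process ends. Can a rich enough class of exactly verifiable models match what incomplete verifiers certify, or does exactness itself have a price? NP-hardness does not settle this, because the learner may replace a hard model with a different one that fits the same data.

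#### Contributions

We answer the question for the three attackers evaluated in [3], namely $L_1$, $L_2$ and $L_\infty$.

1. For $L_\infty$, we turn any monotone box verifier into an exact verifier for a modified model, at half the radius. This covers arbitrary tree ensembles and neural networks (Theorem 1).
2. For $1\le p\le2$, we compile any Lipschitz classifier, or any model with a monotone verifier for balls, into an exactly verifiable model (Theorem 2).
3. As our main result, we show that for $1<p<\infty$ every exactly verifiable model must lose a polynomial factor on some task, assuming one-way functions (Theorem 3). For $p\le2$ this matches the compiler.

The table gives the factor lost in radius. Here $\varepsilon$ is the fraction of certified accuracy given up, and $\eta>0$ is arbitrary.

| Attacker | Achievable | Unavoidable |
|---|---|---|
| $L_1$ | $O(1/\varepsilon)$ | – |
| $L_p$, $1<p<2$ | $O(d^{(p-1)/p^2}/\varepsilon)$ | $d^{(p-1)/p^2-\eta}$ |
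| $L_2$ | $O(d^{1/4}/\varepsilon)$ | $d^{1/4-\eta}$ |
| $L_p$, $2<p<\infty$ | not addressed | $d^{(p-1)/p^2-\eta}$ |
| $L_\infty$ (box verifiers) | $2$ | – |

## 2 Background

### 2.1 Robustness

A classifier is a function $g:\mathbb R^d\to\{+1,-1\}$, with $d\ge2$. Instances are rational points of $[0,1]^d$. The attacker with budget $k$ is
$$A_{p,k}(x)=\{z\in\mathbb R^d:\|z-x\|_p\le k\}.$$
The classifier is *robust* on a labelled instance $(x,y)$ if it equals $y$ throughout $A_{p,k}(x)$. Its *robustness* on a distribution is the probability of this event. Its *radius* at $x$ is
$$\rho_g(x)=\inf\{\|z-x\|_p: g(z)\ne g(x)\}.$$

### 2.2 Exact Verification

**Definition 1 (Exact Verifier).** An exact verifier for $g$ up to budget $k$ takes an instance $x$ and an integer $b$, and returns $g(x)\min\{k,\rho_g(x)\}$ within $2^{-b}$. It runs in time polynomial in $b$ and in the sizes of $x$ and of the model.

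Any polynomial-time procedure that decides robustness for all budgets up to $k$ gives such a verifier by bisection. The large-spread and typing conditions are inherited by smaller budgets, so the polynomial-time verifiers of [3–5] are covered.

### 2.3 Incomplete Verification

**Definition 2 (Monotone Verifier).** Fix a family of regions, either all axis-parallel boxes (possibly degenerate) or all $L_p$-balls. A monotone verifier for a polynomial-time classifier $g_0$ is a polynomial-time map $C$ from regions to $\{+1,-1,?\}$ with the following property. Whenever $C(B)$ is a label $y$, we have $g_0=y$ on $B$, and $C(B')=y$ for all regions $B'\subseteq B$.

Interval bound propagation [6] is a monotone box verifier. So is the method that bounds each tree of an ensemble separately and adds the worst cases.

**Definition 3 (Score).** An $L_p$-score is a function $f:\mathbb R^d\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|_p$ and computable to $b$ bits in polynomial time. Its *certified accuracy* at radius $K$ is $\Pr[yf(x)\ge K]$.

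The sign of a score cannot change at distance less than $|f(x)|$ from $x$. This is the certificate used by Lipschitz networks. It also captures monotone verifiers for balls, as the next two facts show.

**Fact 1.** *If finitely many functions on $\mathbb R^d$ are $\lambda$-Lipschitz and at most one is nonzero at each point, then their sum is $\lambda$-Lipschitz.*

*Proof.* The only nontrivial case is $f_1(x)\ne0$ and $f_2(x')\ne0$ for two different functions. Let $z$ be the first point of the segment from $x$ to $x'$ where $f_1$ vanishes. By continuity $f_2(z)=0$ too. Hence $|f_1(x)-f_2(x')|\le\lambda\|x-z\|+\lambda\|z-x'\|=\lambda\|x-x'\|$. ∎

**Fact 2.** *A monotone verifier $C$ for $L_p$-balls yields a score $f$ with $yf(x)\ge K$ whenever $C(A_{p,K}(x))=y$.*

*Proof.* Let $f_y(x)$ be the supremum of the $r\le K$ with $C(A_{p,r}(x))=y$, or $0$ if there is none. Monotonicity makes $f_y$ 1-Lipschitz and computable by bisection. At most one of $f_{+1},f_{-1}$ is nonzero at any point, so Fact 1 applies to $f=f_{+1}-f_{-1}$. ∎

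## 3 Efficient Exact Verification

Both constructions in this section change the model so that optimal attacks take a simple form. They create no new robustness. What has to be shown is that they preserve enough of the certified robustness.

### 3.1 $L_\infty$-Attackers

#### Key Intuitions

Verifying trees separately is incomplete because two trees may need the same feature to move in opposite directions. Large-spread ensembles forbid this situation. We allow it, and let a feature lying exactly on a threshold count as lying on both sides. Moving every reachable feature onto its threshold is then the strongest attack.

#### Construction

Let $C$ be a monotone box verifier for $g_0$, and let $K>0$ be rational. We may assume $C(\{z\})=g_0(z)$ on single points, since this preserves Definition 2.

For $z\in\mathbb R^d$, define a box $Q(z)$ coordinate by coordinate:

- If $z_i\in K\mathbb Z$, the $i$-th side is $[z_i-K/2,\,z_i+K/2]$.
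- Otherwise, it is the single midpoint of the two multiples of $K$ surrounding $z_i$.

Let $z^+$ be the coordinatewise largest corner of $Q(z)$. Set
$$g(z)=\begin{cases}C(Q(z))&\text{if this is a label,}\\-g_0(z^+)&\text{otherwise.}\end{cases}$$

**Theorem 1.** *The classifier $g$ has an exact $L_\infty$ verifier up to budget $K/2$ that makes $O(\log d)$ calls to $C$. If $C(A_{\infty,K}(x))$ is a label $y$, then $g(x)=y$ and $\rho_g(x)\ge K/2$.*

The proof is in Appendix A. For an ensemble with $N$ nodes, verification takes $O((N+d)\log d)$ operations, however the trees share features and thresholds.

### 3.2 $L_p$-Attackers with $1\le p\le2$

#### Key Intuitions

Cut the space into slabs of width $R$ along the first feature. Within each slab, predict $+1$ on an initial fraction of the width. Make this fraction almost one where the score is high and almost zero where it is low. If the slabs are placed at random, a certified instance usually lands well inside the correct part.

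The decision boundary now consists of hyperplanes and gently sloping graphs. In $L_1$, the nearest point of such a graph is reached by moving the first feature alone.

In $L_2$, we first smooth the score, which gives second derivatives of order $\sqrt d/K$. The graphs then have curvature of order $R\sqrt d/K^2$. Finding the nearest point is a convex problem when the curvature is below $1/R$, that is, for $R$ up to about $K/d^{1/4}$.

#### Construction

The inputs are a score $f$ and rationals $K\in(0,d]$ and $\varepsilon\in(0,1)$. Clip $f$ to $[-K,K]$ and put $J=\lceil4/\varepsilon\rceil$.

1. If $p=1$, let $h=f$ and $R=K/8$. Otherwise, let $h$ be the smoothing of $f$ given by Lemma 1, and let $R=\Theta(Kd^{-(p-1)/p^2})$ be as specified in Appendix B.
2. Let $\varphi:\mathbb R\to[1/J,1-1/J]$ equal $1/J$ below $-1/2$ and $1-1/J$ above $1/2$. Take it $C^2$ and piecewise polynomial, with $|\varphi'|\le2$ and $|\varphi''|\le6$. A shifted and scaled copy of $6t^5-15t^4+10t^3$ on $[0,1]$ provides the middle piece.
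3. Draw $\theta$ uniformly from $\{0,R/J,\dots,(J-1)R/J\}$.
4. Write $z=(z_1,z')$, and let $s\in\theta+R\mathbb Z$ satisfy $s\le z_1<s+R$. Set $g(z)=+1$ exactly when
$$z_1<H_s(z'):=s+R\,\varphi\big(h(s,z')/K\big).$$

**Theorem 2.** *Fix a rational $p\in[1,2]$. The construction runs in randomized polynomial time. With probability at least $1-2^{-d}$ over Step 1, both of the following hold:*

1. *For every $\theta$, the classifier $g$ has an exact $L_p$ verifier for all budgets.*
2. *On every distribution, the expected robustness of $g$ over $\theta$ at budget*
$$k=R/J=\Omega\big(\varepsilon K d^{-(p-1)/p^2}\big)$$
*is at least $1-\varepsilon$ times the certified accuracy of $f$ at radius $K$.*

The proof is in Appendix B. For $p=1$, verification needs one evaluation of $f$.

## 4 Limits of Verifiable Learning

The next theorem allows any architecture and any training procedure, including one with unlimited time and full knowledge of the distribution. It restricts only the size of the final verifier.

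**Theorem 3.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix a rational $p\in(1,\infty)$ and $\eta>0$. For an infinite sequence of dimensions $d$, there are a class-balanced distribution $\mathcal D_d$ on $\{0,\frac12,1\}^d\times\{\pm1\}$ and an $L_p$-score $f_d$, sampled and evaluated by polynomial-size circuits, such that:*

1. *The certified accuracy of $f_d$ at radius $d^{1/p-\eta}$ is $1$.*
2. *Let $k=d^{1/p^2+\eta}$. Let $g_d$ be any classifiers for which polynomial-size circuits compute $g_d(x)\min\{k,\rho_{g_d}(x)\}$ within $k/d$ on $\{0,\frac12,1\}^d$. Then the robustness of $g_d$ against $A_{p,k}$ is at most $\frac12+o(1)$.*

The ratio of the two radii is $d^{(p-1)/p^2-2\eta}$, so the exponent in Theorem 2 is optimal. The proof is in Appendix C.

### 4.1 Key Intuitions

Take $p=2$. A Lipschitz function can gain a constant at each of $L$ steps of constant length. A distance function behaves differently. Along a random step with negligible mean, its *square* increases by at most about a constant in expectation. After $L$ such steps, the distance has grown by only about $\sqrt L$.

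Random steps alone prove nothing, since their total displacement is also about $\sqrt L$. We therefore alternate them with large changes of the instance that no efficient algorithm can detect. These changes have almost no effect on the expected output of a verifier. We arrange nearly $\sqrt d$ rounds, each increasing a score by a constant. The score grows to about $\sqrt d$, while an efficiently computable distance grows to about $d^{1/4}$ at most.

The difficulty is to make the score Lipschitz on *all* inputs, including malformed ones. Our score measures the length of a chain of hidden messages, in which each message proves that its predecessor can no longer be removed. A small perturbation can then affect only the last link.

### 4.2 Construction

Let $n$ be a large security parameter and $\kappa=\lceil6/\eta\rceil$. Let $q$ be the power of two in $[n^\kappa,2n^\kappa)$, and put
$$\gamma=2n^2,\qquad M=\gamma q,\qquad B=\tfrac12(q/2)^{1/p},\qquad L=\lfloor B/(2\gamma)\rfloor .$$

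#### Patterns

Consider $M$ *cells* arranged in $\gamma$ rows, indexed by $(j,l)\in[n]\times[2n]$, and $q$ columns, indexed by $\mathbb F_q$. A message $m\in\{0,1\}^n$ and a shift $\omega\in\mathbb F_q$ select one cell per row, forming the *pattern*
$$\Gamma(m,\omega)=\big\{\big(j,l,\pi_{j,l}(m_1\cdots m_j)+\omega\big): j\in[n],\ l\in[2n]\big\}.$$
The hash functions $\pi_{j,l}$ are fixed by Lemma 4. They allow us to list all patterns contained in any set of at most $q/2$ cells.

#### Keys and Seals

We use the following result of Håstad, Impagliazzo, Levin and Luby [7]. Under our assumption, there is a polynomial-time generator, of any polynomial output length, whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits.

Take such a generator with $n$-bit seeds. Split its output into $M+1$ blocks of $3n$ bits, called $G_0$ and $G_i$ for each cell $i$. Since $M2^{2n}<2^{3n}$, we can fix a mask $\mu\in\{0,1\}^{3n}$ that is not of the form $G_0(r)\oplus G_i(m)$.

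A *table* $T$ assigns a $3n$-bit string $T_i$ to each cell. Relative to $T$:

- A string $r\in\{0,1\}^n$ is a *key* of cell $i$ if $G_0(r)=T_i$.
- A message $m$ *seals* a pattern if $T_i=G_i(m)\oplus\mu$ for all its cells $i$. By the choice of $\mu$, sealed cells have no keys.
- A *chain* is a sequence $(m_1,\omega_1),\dots,(m_\ell,\omega_\ell)$ with $1\le\ell\le L$, in which $m_{t+1}$ seals $\Gamma(m_t,\omega_t)$ for all $t<\ell$.

#### The Score

Let $\mathrm{Enc}(T)\in\{0,1\}^{6nM}$ be the Reed–Solomon encoding of $T$, of length $2M$ over $\mathbb F_{2^{3n}}$. It can be decoded in polynomial time from $M/2\ge q/2$ bit errors.

An input is a pair $(u,v)$, with $u\in\mathbb R^{6nM}$ and one block $v_i\in\mathbb R^n$ per cell. Thus $d=7nM=14n^3q$. For a table $T$, define
$$\alpha_i(v)=\min\{1,\ 4\,\mathrm{dist}_\infty(v_i,\text{keys of cell }i)\},$$
with value $1$ if the cell has no key. Writing $a_+=\max\{a,0\}$, set
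$$\Lambda_T(v)=\max_{\text{chains}}\Big[\ell-1+\Big(2\min_{i\in\Gamma(m_\ell,\omega_\ell)}\alpha_i(v)-1\Big)_+\Big],$$
$$W_T(u,v)=\big(B-\|\alpha(v)\|_p-\|u-\mathrm{Enc}(T)\|_p\big)_+ .$$
Let $f_T$ be $\Lambda_T-L/2$ clipped to $[-W_T,W_T]$. The score is $f_d=\frac18\sum_T f_T$.

#### The Distribution

We generate instances $X_0,Y_0,X_1,\dots,Y_{L-1},X_L$. In each of them, $u$ encodes the current table.

For $X_0$, draw independent uniform $r_i\in\{0,1\}^n$, and set $T_i=G_0(r_i)$ and $v_i=r_i$. Then, for $t=0,\dots,L-1$:

1. **Seal.** Draw a fresh uniform message $m_{t+1}$. If $t\ge1$, replace $T_i$ by $G_i(m_{t+1})\oplus\mu$ for all $i\in\Gamma_t$. The result is $Y_t$.
2. **Blank.** Call a shift $\omega$ allowed if $\Gamma(m_{t+1},\omega)$ is disjoint from $\Gamma_1,\dots,\Gamma_t$. At most $t\gamma\le q/2$ shifts are not allowed. Draw $\omega_{t+1}$ uniformly from the first $q/2$ allowed shifts, and put $\Gamma_{t+1}=\Gamma(m_{t+1},\omega_{t+1})$. Set $v_i=(\frac12,\dots,\frac12)$ for all $i\in\Gamma_{t+1}$. The result is $X_{t+1}$.

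The distribution $\mathcal D_d$ outputs $(X_0,-1)$ or $(X_L,+1)$ with equal probability.

## 5 Related Work

The closest work is on verifiable tree ensembles [3–5], which identifies tractable classes and measures their cost experimentally. Exact verification is also tractable for some special networks, such as two-layer quadratic networks [8] and low-dimensional networks with quantized inputs [9]. We are not aware of earlier bounds on the gap between incomplete and exact verification over all models.

Brau et al. [10] propose *signed distance classifiers*, which output their own distance to the decision boundary. Béthune et al. [11] observe that the signed distance of any classifier is 1-Lipschitz, so tight certificates cost nothing when computation is ignored. Theorem 3 shows that polynomial-size signed distance classifiers can be polynomially less robust than polynomial-size Lipschitz classifiers.

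Computational barriers in robust classification appear in [12–14], where the resources of the learner, classifier or attacker are limited. In our task, an efficient robust classifier and an efficient sound certificate are both available. Placing error-corrected cryptographic objects inside instances follows [13, 14].

Several other ingredients are borrowed.

- The $L_\infty$ construction uses the familiar three-valued evaluation of circuits. Repairing incompleteness is a theme of abstract interpretation [15].
- Singla and Feizi [16] use bounded curvature to make robustness certification convex. Our slabs, a form of ordered dithering, enforce enough curvature control at every instance.
- Lemma 1 combines randomized smoothing [17] with the shifted grids of Chan [18].
- Kornowski and Shamir [19] prove an oracle lower bound for smoothing Lipschitz functions, using a staircase with about $\sqrt d$ hidden steps. That argument inspired our sequence of rounds. We need no oracle or invariance assumption.
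- The mask $\mu$ comes from Naor's commitment scheme [20]. Encoding a secret as a small set that can be recovered from much larger sets is an idea used by Umans [21].

## 6 Conclusion

Relative to the incomplete verifiers considered here, exact verification costs a constant factor in radius for $L_1$ and $L_\infty$. For $L_2$ it costs essentially $d^{1/4}$, and no choice of model class avoids this if one-way functions exist.

The results have limits. The hard task is synthetic, and its score is a general circuit rather than a tree ensemble. The lower bound concerns verifiers that handle all budgets up to $k$, and says nothing about verifiers that are exact at one budget only. The compiled models are not ordinary tree ensembles, and for $1<p\le2$ their polynomial overhead is large. We leave open the exact exponent for $2<p<\infty$, the case $p=0$, and the case of $L_\infty$-scores that come without a box verifier.

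## A Proof of Theorem 1

For $0\le r<K/2$, obtain $x^{(r)}$ from $x$ by moving each coordinate within distance $r$ of $K\mathbb Z$ to its nearest multiple of $K$. We claim that
$$Q(z)\subseteq Q(x^{(r)})\subseteq A_{\infty,K}(x)\qquad\text{for all }z\in A_{\infty,r}(x).\tag{1}$$
If $x_i$ is within $r$ of a multiple $a$ of $K$, then $|z_i-a|<K$. The $i$-th side of $Q(z)$ is therefore $[a-K/2,a+K/2]$ or one of its endpoints. This interval lies within $r+K/2<K$ of $x_i$. Otherwise, $x_i$ and $z_i$ lie strictly between the same two consecutive multiples. Both sides are then the same midpoint, which is within $K/2$ of $x_i$. This proves (1).

There are now two cases.

- If $C(Q(x^{(r)}))$ is a label $y$, then (1) and monotonicity give $g=y$ on $A_{\infty,r}(x)$. Hence $\rho_g(x)\ge r$.
- If $C(Q(x^{(r)}))={?}$, put $z=x^{(r)}$. For all small $\delta>0$ we have $Q(z+\delta\mathbf 1)=\{z^+\}$, so $g(z+\delta\mathbf 1)=g_0(z^+)=-g(z)$. One of these two labels differs from $g(x)$. Hence $\rho_g(x)\le r$.

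Thus $\min\{K/2,\rho_g(x)\}$ is the least $r$ giving the answer "?", or $K/2$ if there is none. The boxes $Q(x^{(r)})$ increase with $r$ and change only at the $d$ values $\mathrm{dist}(x_i,K\mathbb Z)$. Binary search over these values finds the radius with $O(\log d)$ calls.

Finally, if $C(A_{\infty,K}(x))=y$, then by (1) the first case holds with label $y$ for every $r<K/2$. ∎

## B Proof of Theorem 2

For $1<p\le2$, fix a rational $\sigma$ between $K/(32d^{1/p})$ and $K/(16d^{1/p})$, and put $w=(p-1)\sigma$. Let $R$ be a rational number, at least half the largest possible value, that satisfies
$$12R^p\le Kw^{p-1}.\tag{2}$$
Then $R=\Theta(Kd^{-(p-1)/p^2})$. Also $R\le K/8$, because $w\le K/16$ and $12\cdot16^{p-1}\ge8^p$. Let $\Omega=[-d,2d]^d$.

**Lemma 1.** *Let $1<p\le2$. In randomized polynomial time one can construct a $C^2$ function $h$ on $\mathbb R^d$ whose value and gradient are exactly computable in polynomial time at rational points. With probability at least $1-2^{-d}$, throughout $\Omega$ and for all vectors $e$,*
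$$|h-f|\le K/4,\qquad|\nabla h\cdot e|\le2\|e\|_p,\qquad|e^\top\nabla^2h\,e|\le2\|e\|_p^2/\sigma .$$

*Proof.* Rescale so that $K=1$. The diameter of $\Omega$ then has polynomial bit length.

*A first smooth approximation.* Put $\tau=\sigma/(8d)$. Let $\chi:\mathbb R\to[0,1]$ be $\tau$-periodic, $C^3$ and piecewise polynomial. Choose it to be $0$ within $\tau/(4d+4)$ of $\tau\mathbb Z$ and $1$ at distance at least $\tau/(2d+2)$, with its first three derivatives bounded by $\mathrm{poly}(d)$.

For $j=0,\dots,d$, consider the grid of side $\tau$ shifted by $j\tau/(d+1)$ in every coordinate. Let $c_j(z)$ be the centre of its cube containing $z$, and put
$$\lambda_j(z)=\prod_i\chi\Big(z_i-\frac{j\tau}{d+1}\Big),\qquad f_0(z)=\frac{\sum_j\lambda_j(z)\,\hat f(c_j(z))}{\sum_j\lambda_j(z)} .$$
Here $\hat f$ is a fixed rational approximation of $f$ with error at most $\sigma/8$.

Each coordinate has a factor below $1$ for at most one $j$. Some $\lambda_j(z)$ therefore equals $1$, and the denominator is at least $1$. Moreover, $\lambda_j$ vanishes near every discontinuity of $c_j$. So $f_0$ is $C^3$, and its partial derivatives of order at most three are bounded by $\mathrm{poly}(d)$. Since $\|c_j(z)-z\|_p\le d\tau/2$, we have $|f_0-f|\le\sigma/4$.

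*Gaussian averaging.* Let $\bar h(z)=\mathbb E f_0(z+\sigma\xi)$ for a standard Gaussian vector $\xi$. As $\mathbb E\|\xi\|_p\le d^{1/p}$, we get $|\bar h-f|\le1/16+1/64$.

Write $f_0=f+\psi$, with $|\psi|\le\sigma/4$. Gaussian integration by parts gives the following, with $\nabla f$ and $\psi$ evaluated at $z+\sigma\xi$:
$$\nabla\bar h\cdot e=\mathbb E[\nabla f\cdot e]+\frac{\mathbb E[\psi\,(\xi\cdot e)]}{\sigma},$$
$$e^\top\nabla^2\bar h\,e=\frac{\mathbb E[(\nabla f\cdot e)(\xi\cdot e)]}{\sigma}+\frac{\mathbb E[\psi\,((\xi\cdot e)^2-\|e\|_2^2)]}{\sigma^2}.$$
Almost everywhere $|\nabla f\cdot e|\le\|e\|_p$, and $\|e\|_2\le\|e\|_p$. The two expressions are thus bounded in absolute value by $\frac54\|e\|_p$ and $\frac32\|e\|_p^2/\sigma$.

*Fixing the samples.* Let $h(z)$ be the average of $f_0(z+\sigma\xi)$ over polynomially many samples $\xi$, drawn once. The partial derivatives of $f_0$ of order at most two are bounded and Lipschitz, with constants $\mathrm{poly}(d)$. Apply Hoeffding's inequality and a union bound over a $1/\mathrm{poly}(d)$-net of $\Omega$; the logarithm of its size is polynomial.

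With the required probability, all partial derivatives of $h-\bar h$ of orders zero to two are then at most $1/(8d^2)$ in absolute value on $\Omega$. The same Lipschitz bounds allow the samples to be rounded to rationals. Adding these errors to the bounds on $\bar h$ proves the lemma. ∎

Now fix an instance $x=(x_1,x')$ with $s\le x_1<s+R$, where $s\in\theta+R\mathbb Z$. Let $D$ be the $L_p$-distance from $x$ to the graph $\{z:z_1=H_s(z')\}$.

**Lemma 2.** *We have $\rho_g(x)=\min\{x_1-s,\ s+R-x_1,\ D\}$.*

*Proof.* In every slab, $s+R/J\le H_s\le s+R-R/J$. Every point of the graph and of the two hyperplanes bounding the slab is therefore a limit of points of both labels. This gives "$\le$".

An open ball around $x$ that avoids these three sets stays in the slab. The continuous function $z_1-H_s(z')$ does not vanish on it, so it has constant sign there. This gives "$\ge$". ∎

**Lemma 3.** *If $p=1$, or if the bounds of Lemma 1 hold, then $D$ is computable to $b$ bits in polynomial time.*

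*Proof.* Put $\Delta(u)=H_s(x'+u)-x_1$, so that $|\Delta|\le R$ everywhere. Then $D^p$ is the minimum of
$$F(u)=\|u\|_p^p+|\Delta(u)|^p .$$
For $p=1$, the function $\Delta$ is Lipschitz with constant $2R/K<1$. The minimum is therefore attained at $u=0$.

Let $p>1$. For $\|u\|_p\le\max\{R,w\}$, the point $(s,x'+u)$ lies in $\Omega$. The chain rule and $\sigma\le K/16$ give
$$|\nabla\Delta\cdot e|\le\frac{4R}{K}\|e\|_p,\qquad|e^\top\nabla^2\Delta\,e|\le R\Big(\frac{24}{K^2}+\frac4{K\sigma}\Big)\|e\|_p^2\le\frac{6R}{K\sigma}\|e\|_p^2.\tag{3}$$

*The minimum lies in the ball $U=\{u:\|u\|_p\le w\}$.* If $\|u\|_p>R$, then $F(u)>R^p\ge F(0)$. If $w<\|u\|_p\le R$, then (2) and (3) give
$$|\Delta(0)|^p-|\Delta(u)|^p\le pR^{p-1}\frac{4R}K\|u\|_p\le w^{p-1}\|u\|_p<\|u\|_p^p,$$
so again $F(u)>F(0)$.

*The function $F$ is convex on $U$.* Let $N(u)=\|u\|_p^p$. By Hölder's inequality,
$$\|e\|_p^2\le\|u\|_p^{2-p}\sum_{i:\,e_i\ne0}|u_i|^{p-2}e_i^2 .$$
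Along a segment of $U$ with direction $e$, the derivative of $N$ is absolutely continuous. By the last display, its second derivative is almost everywhere at least $p(p-1)w^{p-2}\|e\|_p^2$. Since $(p-1)/w=1/\sigma$, for $u,u+e\in U$ we obtain
$$N(u+e)\ge N(u)+\nabla N(u)\cdot e+\frac{p\,w^{p-1}}{2\sigma}\|e\|_p^2 .$$
Convexity of $|\cdot|^p$, Taylor's theorem for $\Delta$, and (3) give
$$|\Delta(u+e)|^p\ge|\Delta(u)|^p+\nabla(|\Delta|^p)(u)\cdot e-\frac{3pR^p}{K\sigma}\|e\|_p^2 .$$
By (2), the coefficient of the subtracted term is at most $pw^{p-1}/(4\sigma)$. Adding the two inequalities shows that $F$ lies above its tangent planes on $U$, so it is convex there.

The ellipsoid method [22] minimizes a convex Lipschitz function over such a ball, from approximate values and gradients, in time polynomial in the input size and the number of bits requested. Computing $\min_UF$ within $2^{-2b}$ determines $D$ within $2^{-b}$. ∎

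*Proof of Theorem 2.* Lemmas 2 and 3 prove the first claim. The verifier obtains the sign from $\Delta(0)$. If the available precision leaves this sign undetermined, then $\rho_g(x)\le|\Delta(0)|$ is already below the permitted error.

For the second claim, let $yf(x)\ge K$. Divide each slab into $J$ equal half-open strips. The strip containing $x$ is uniform over the choice of $\theta$. With probability $1-4/J\ge1-\varepsilon$, it is neither among the first two nor among the last two.

In that case, every $z\in A_{p,R/J}(x)$ lies in the same slab as $x$ and satisfies
$$1/J\le(z_1-s)/R<1-1/J .$$
The point $(s,z')$ is within $2R\le K/4$ of $x$, so $y\,h(s,z')\ge K/2$. Hence $(H_s(z')-s)/R$ equals $1-1/J$ if $y=+1$, and $1/J$ if $y=-1$. In both cases $g(z)=y$. Averaging over the distribution completes the proof. ∎

## C Proof of Theorem 3

**Lemma 4.** *There are functions $\pi_{j,l}:\{0,1\}^j\to\mathbb F_q$ of polynomial circuit size with the following property. Given any set $S$ of at most $q/2$ cells, all pairs $(m,\omega)$ with $\Gamma(m,\omega)\subseteq S$ can be listed in polynomial time.*

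*Proof.* Draw the functions independently from $3q$-wise independent families. Random polynomials of degree less than $3q$ over $\mathbb F_{2^n}$, truncated to $\log_2q$ bits, suffice.

Fix a length $j$, sets $S_1,\dots,S_{2n}\subseteq\mathbb F_q$ of size at most $q/2$, and $3q$ distinct strings of length $j$. The probability that $\pi_{j,l}$ maps all these strings into $S_l$ for every $l$ is at most $2^{-6nq}$. There are at most $n\,2^{2nq}\,2^{3nq}$ such choices. We can therefore fix functions for which none of these events occurs.

Given $S$ and $\omega$, fewer than $3q$ strings of length $j$ have all their $2n$ cells in the rows $(j,\cdot)$ inside $S$. Start from the empty string. Repeatedly extend each surviving prefix by one bit, and discard those that fail this test. The lists stay shorter than $3q$, and the last one contains exactly the required messages. Repeat for each of the $q$ shifts. ∎

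**Lemma 5.** *The function $f_d$ is an $L_p$-score on all of $\mathbb R^d$.*

*Proof.* Fix $T$. Each $\alpha_i$ is 4-Lipschitz and depends only on the block $v_i$. So $\|\alpha(v)\|_p$ is 4-Lipschitz, and $W_T$ is 5-Lipschitz. The set of chains depends only on $T$, so $\Lambda_T$ is a maximum of 8-Lipschitz functions. It follows that $f_T$ is 8-Lipschitz.

If $W_T(u,v)>0$, then fewer than $(2B)^p=q/2$ coordinates of $u$ differ from $\mathrm{Enc}(T)$ by $1/2$ or more. Rounding $u$ and decoding therefore returns $T$. At most one $f_T$ is thus nonzero at each point, and $f_d$ is 1-Lipschitz by Fact 1.

To evaluate $f_d$, round and decode $u$, returning $0$ if decoding fails. For the resulting table, each $\alpha_i$ is easy to compute, because only the binary rounding of $v_i$ can be a key at distance less than $1/4$. Let $S=\{i:\alpha_i>1/2\}$. If $|S|>q/2$, then $W_T=0$ and we return $0$.

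Otherwise we compute $\Lambda_T$. All patterns of a chain except the last are sealed, so $\alpha_i=1$ on them. If the last pattern is not contained in $S$, the chain has value $\ell-1$. This is $0$ when $\ell=1$, and otherwise equals the value of the chain with its last element removed. So $\Lambda_T$ is the maximum of $0$ and the values of those chains whose patterns all lie in $S$.

Lemma 4 lists the possible elements of these chains. The sealing relation makes them the vertices of a directed graph of polynomial size. Dynamic programming over walks with at most $L$ vertices then computes $\Lambda_T$. Finally, $W_T$ can be evaluated to any precision. ∎

**Lemma 6.** *For every outcome of the process, $f_d(X_0)=-L/16$ and $f_d(X_L)=L/16$.*

*Proof.* At $X_0$, all $\alpha_i$ vanish. Hence $\Lambda_T=0$ and $W_T=B\ge L/2$.

At $X_L$, we have $\alpha_i=1$ on the $L\gamma$ blank cells and $\alpha_i=0$ elsewhere. The patterns are disjoint, so no seal is overwritten, and $(m_1,\omega_1),\dots,(m_L,\omega_L)$ is a chain. Its value is $L$, the largest possible. Moreover, $W_T=B-(L\gamma)^{1/p}\ge B/2\ge L/2$. ∎

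Let $g=g_d$ be as in the second claim of the theorem, and define
$$\Phi(x)=\min\big\{1,\ \mathrm{dist}_p(x,g^{-1}(-1))/k\big\}^p .$$
The minimum here is the positive part of $g(x)\min\{k,\rho_g(x)\}/k$. So a polynomial-size circuit with values in $[0,1]$ approximates $\Phi$ within $O(1/d)$. Constants below may depend on $p$.

**Lemma 7.** *Uniformly in $t<L$, we have $|\mathbb E\Phi(Y_t)-\mathbb E\Phi(X_t)|=O(1/d)$.*

*Proof.* For $t=0$ the two instances coincide. For $t\ge1$, condition on the first $t$ messages and shifts, and on the seeds $r_i$ with $i\notin\Gamma_t$. The seeds $r_i$ with $i\in\Gamma_t$ and the message $m_{t+1}$ remain independent and uniform.

The cells of $\Gamma_t$ are blank, so their seeds no longer appear in $v$. Consequently, $X_t$ and $Y_t$ are obtained by applying one and the same polynomial-size circuit to, respectively,
$$\big(G_0(r_i)\big)_{i\in\Gamma_t}\qquad\text{and}\qquad\big(G_i(m_{t+1})\oplus\mu\big)_{i\in\Gamma_t}.$$
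Both tuples are indistinguishable from uniform. For the second this is the security of the generator, and for the first it follows by a hybrid argument over the $\gamma$ seeds.

The expected outputs of the circuit approximating $\Phi$ therefore differ by $n^{-\omega(1)}$. This bound is uniform, since the worst $t$ and the worst conditioning can be hardwired into a distinguisher. As $d=\mathrm{poly}(n)$, adding the approximation error proves the lemma. ∎

**Lemma 8.** *Uniformly in $t<L$,*
$$\mathbb E\Phi(X_{t+1})-\mathbb E\Phi(Y_t)\le O(n^3)\Big(\frac{d^{1/p-1}}k+\frac1{k^p}\Big).$$

*Proof.* Condition on all choices made before $\omega_{t+1}$. This fixes $x=Y_t$. If $\Phi(x)=1$, then $\Phi$ cannot increase. Otherwise, take any $z$ with $g(z)=-1$ and $\|x-z\|_p<k$, and put $a=x-z$ and $\delta=X_{t+1}-x$.

A given cell belongs to $\Gamma(m_{t+1},\omega)$ for exactly one shift $\omega$. Each coordinate of $\delta$ is therefore nonzero with probability at most $2/q$, and it is at most $1$ in absolute value. Thus
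$$\mathbb E\|a+\delta\|_p^p-\|a\|_p^p\le\frac2q\sum_{j=1}^dp\,(|a_j|+1)^{p-1}\le\frac{p2^p}q\Big(\sum_j|a_j|^{p-1}+d\Big)\le\frac{p2^p}q\big(d^{1/p}k^{p-1}+d\big).$$
The last step is Hölder's inequality.

We have $k^p\Phi(X_{t+1})\le\|a+\delta\|_p^p$, while the infimum of $\|a\|_p^p$ over $z$ is $k^p\Phi(x)$. Divide by $k^p$ and use $d/q=14n^3$. ∎

*Proof of Theorem 3.* Our parameters give $L=\Omega(d^{1/p}/n^5)$ and $d^\eta\ge n^6$. So $L/16\ge d^{1/p-\eta}$ for large $n$, and Lemmas 5 and 6 prove the first claim. The distribution is samplable by polynomial-size circuits, with the hash functions and the mask hardwired.

For the second claim, sum Lemmas 7 and 8 over the $L\le d^{1/p}$ rounds:
$$\mathbb E\Phi(X_L)-\mathbb E\Phi(X_0)\le O(d^{1/p-1})+O(n^3)\Big(\frac{d^{2/p-1}}k+\frac{d^{1/p}}{k^p}\Big).$$
Since $(1-1/p)^2\ge0$, we have $2/p-1\le1/p^2$. With $k=d^{1/p^2+\eta}$, both fractions are at most $d^{-\eta}\le n^{-6}$. The right-hand side is therefore $o(1)$.

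Let $r_+$ and $r_-$ be the robustness of $g$ on the two classes. We have $\Phi=1$ at every robust positive instance, and $\Phi=0$ at every correctly classified negative instance. Hence $\mathbb E\Phi(X_L)\ge r_+$ and $\mathbb E\Phi(X_0)\le1-r_-$. It follows that
$$\frac{r_++r_-}2\le\frac12+o(1).\qquad∎$$
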